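# Erasing a Rank-One Concept Takes $d$ Probes Exactly and $\sqrt d$ Approximately

Claude

*Autonomous unpublished manuscript*

## Abstract

Could a better-designed erasure loop always remove a one-dimensional concept in a few steps? Jin et al. showed that a shear raises the count of Euclidean iterative erasure from one to two while the guarding rank stays one. We determine how far this separation extends when the loop itself may be redesigned. In their Gaussian model, we allow any adaptive, randomized sequence of linear edits and return an exact population probe after each edit.

Erasing the concept exactly while retaining $m$ dimensions takes exactly $m+1$ probes. If small leakage is tolerated, the worst-case cost is $(1+o(1))\sqrt m$. A procedure with fewer than $\sqrt m-1$ probes can be made to leave 99% of the signal.

When the mixing matrix has condition number at most $\kappa$, $O(\log^2\kappa)$ probes find an approximate rank-one guard in every dimension. For unpenalized probes, this is optimal up to a factor $O((\log\log\kappa)^2)$. Euclidean iterative erasure can need $\Omega(\kappa)$ steps.

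## 1 Introduction

Iterative null-space projection (INLP) alternates between fitting a linear probe and deleting its direction [1]. The number of rounds has been read as the dimension of a concept [2]. Jin, Dong, Li, and Chou [3] showed that this number depends on coordinates. Their scalar construction has sufficient dimension and guarding rank one, yet its count changes from one to two under a shear.

That theorem concerns one update rule. An analyst could change the metric between rounds, restore deleted directions, probe random subspaces, or compute the final edit from all earlier fits. Some such procedure might reach the true guarding rank after a few probes. The covariance metric does reach it, but requires separate access to the covariance.

We ask: *how many probes must any procedure fit in order to erase a concept whose guarding rank is one?* We work with population probes throughout, so none of the cost comes from sampling or optimization error.

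Our contributions are:

1. We prove that an exact guard retaining $m$ dimensions requires $m+1$ probes for almost every mixing matrix, and that this many suffice. A rank-one guard in $\mathbb R^d$ therefore costs $d$ probes.
2. We prove that after $q$ probes, any edit of rank below $d-q^2-q-1$ can be forced to leave nearly the whole concept. A matching procedure shows that the leading constant in $q^2$ is sharp.
3. We give a randomized procedure with $O(\log^2\kappa)$ probes, an exponential improvement on INLP, and prove that the exponent two is optimal.

## 2 Related Work

**Iterative and closed-form erasure.** The closest result is the separation of Jin et al. [3], whose model we adopt. Ravfogel et al. [4] had shown that the first INLP step for regression need not be the optimal rank-one edit. Mean Projection [5] and LEACE [6] obtain a rank-one guard directly from the class means. Our bounds measure the cost of replacing those means by fitted probes. The minimax bounds of Aimoldin et al. [7] and Kaleem [8] concern erasure from finitely many examples. Ours persist with unlimited data.

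**Query lower bounds.** Hiding a Gaussian or Wishart matrix is an established way to bound matrix–vector complexity [9, 10]. Dorn et al. [11] treat function-value queries by restricting a Wishart law to an affine slice. We borrow this strategy, but those bounds do not transfer. There, the algorithm selects each linear measurement. A probe solves a linear system of any size, so the measurement it makes depends on the hidden matrix.

**Borrowed tools.** The determinant in Lemma 1 is the usual Kac–Rice factor, and Lemma 2 collects classical polynomial inequalities. Theorem 3 uses the randomized range finder [12], and elimination in a random basis appears in [13]. The vanishing perturbations in Theorem 2(b) follow the idea behind border rank [14].

*Table 1: Relation to earlier claims.*

| Prior result | Its scope | What is added here |
|---|---|---|
| Count one versus two [3] | One update rule, coefficient-based stopping | Sharp bounds for all probe-driven procedures |
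| One-shot guards [5, 6] | Class means are available | The cost when only probes are available |
| Minimax leakage [7, 8] | Finite samples | Near-total leakage with exact probes |

## 3 Probe Complexity and Hidden Mixing

### 3.1 Edits, Leakage, and Probes

Let $d\ge2$, $H=(S,N)\sim\mathcal N(0,I_d)$, $Y=\operatorname{sign}(S)$, and $X=HA$, where $S$ is scalar and $A$ is unknown and invertible. Generating dimension, sufficient dimension, and guarding rank all equal one [3]. Put $\Sigma=A^\top A$ and $c=\operatorname{Cov}(X,S)=A^\top e_1$. We write $P_V$ for orthogonal projection onto $V$, and $V\ominus U$ for $V\cap U^\perp$.

An edit $T$ retains the scores $Xv$ with $v\in V=\operatorname{col}(T)$. Its edit rank satisfies $\operatorname{rank}(I-T)\ge d-\dim V$, with equality for projectors. Its *leakage* is
$$
\rho(V)=\max_{0\ne v\in V}\frac{(c\cdot v)^2}{v^\top\Sigma v}\in[0,1].
$$
This is the fraction of the intact linear $R^2$ that survives. The edit is an *exact guard* if $\rho(V)=0$, which is equivalent to independence of $XT$ and $Y$.

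A *probe* specifies a subspace $V$ and a penalty $0\preceq\Gamma\preceq\Lambda I$, where $\Lambda$ is any finite cap fixed in advance. It minimizes $\mathbb E(Y-Xw)^2+w^\top\Gamma w$ over $V$. After division by $\sqrt{2/\pi}$, the coefficient is the unique solution of
$$
w\in V,\qquad P_V\big(c-(\Sigma+\Gamma)w\big)=0. \tag{1}
$$

> **Protocol 1: Probe-driven erasure.** For $j=1,\dots,q$:
> 1. Choose $(V_j,\Gamma_j)$ as any measurable function of a random seed and earlier responses.
> 2. Receive $w_j$ and the joint law of $(Y,Xw_1,\dots,Xw_j)$. This law amounts to the numbers $c\cdot w_i$ and $w_i^\top\Sigma w_k$.
>
> Finally, output a retained subspace $V_{\rm out}$.

The joint law supplies every risk, accuracy, or AUROC of a fitted score. The protocol includes the cumulative metric-QR algorithm of [3] with ordinary or isotropic ridge least squares, provided its metric is chosen without other access to the data. Indeed, ridge weight $\lambda$ after a projector induces a penalty $\Gamma\preceq\lambda I$ on the retained subspace.

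Unpenalized logistic probes add no information. For the unpenalized solution $w$ of (1), every retained score is a multiple of $Xw$ plus centered noise independent of $(S,Xw)$. Jensen's inequality places the logistic minimizer, when it exists, on the line through $w$.

The following example gives a baseline for comparison.

**Proposition 1 (Euclidean baseline).** *For $0<\delta<1$, some $A$ with $\operatorname{cond}(A)\le3d/\sqrt\delta$ makes least-squares INLP leave leakage at least $1-\delta$ until all $d$ directions are removed.*

*Proof.* Set $X_i=S+\sqrt{\delta/d}\,(N_1+\dots+N_{i-1})$. Among $X_{k+1},\dots,X_d$, the best predictor uses only $X_{k+1}$, since later increments are independent of $(S,X_{k+1})$. INLP therefore deletes the coordinates in order, with leakage $1/(1+k\delta/d)$ after $k<d$ steps. Finally, $\|A\|\le\sqrt{2d}$, and $A^{-1}$ is bidiagonal with entries at most $\sqrt{d/\delta}$ in absolute value. ∎

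### 3.2 What the Responses Leave Unknown

All our lower bounds draw
$$
A=D^{1/2}G,\qquad D=\operatorname{diag}(t,D_2,\dots,D_d),\qquad t\ge1\ge D_i>0,
$$
where $D$ is fixed and $G$ has independent standard Gaussian entries. Condition on the seed. With each probe, reveal also $h_j=Gw_j$, and put $a_j=D^{1/2}e_1-Dh_j$. The pairs $(w_j,h_j)$ determine everything that Protocol 1 returns, and from now on we call them the responses.

By (1), an invertible $G$ produces given responses through probe $j$ exactly when
$$
Gw_i=h_i,\qquad P_{V_i}(G^\top a_i-\Gamma_iw_i)=0\qquad(i\le j). \tag{2}
$$
These equations define an affine space $F_j$. Its space of directions is
$$
\mathcal F_j=\{E:\ Ew_i=0,\ P_{V_i}E^\top a_i=0\text{ for }i\le j\}.
$$

When discussing probe $j$, we omit its index. Its response is a rational function of $G\in F_{j-1}$ of degree $O(d)$. A dot denotes the derivative in a direction $E\in\mathcal F_{j-1}$. With $r(E)=P_VE^\top a$, differentiating (2) gives
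$$
\dot h-G\dot w=Ew,\qquad P_V(G^\top D\dot h+\Gamma\dot w)=r(E). \tag{3}
$$
In particular,
$$
Ew=0\quad\Longrightarrow\quad \dot h=G\dot w,\quad r(E)=P_V(\Sigma+\Gamma)\dot w,\quad r(E)\perp w. \tag{4}
$$
Finally, define
$$
W_j=\operatorname{span}(w_i:i\le j),\qquad K_j=\operatorname{span}(e_1,a_i:i\le j),\qquad u=P_{K_{j-1}^\perp}a .
$$

**Lemma 1 (Posterior law).** *Almost surely, given the responses through probe $j$, the law of $G$ has density proportional to $|p|$ with respect to the standard Gaussian on $F_j$. Here $p$ is a nonzero polynomial. It has degree at most $2(j+1)k$ on any affine subspace whose directions all have rank at most $k$.*

The factor $j+1$ leaves room for an extra probe numbered zero.

*Proof.* We show that each probe multiplies $p$ by one factor of degree at most $2k$ on such subspaces. Write (3) as $J_G(\dot w,\dot h)=L(E)$. The operator $J_G$ is affine in $G$, and it is invertible because $\Sigma+\Gamma\succ0$. The operator $L$ on $\mathcal F_{j-1}$ depends on $G$ only through the response.

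The differential of the response is $J_G^{-1}L$. Its rank is therefore constant on each level set, and is maximal outside a null set. Fix a level set $F_j$ of maximal rank. By the constant-rank theorem, the range of the differential is one fixed space $\mathcal T$ on some open piece of $F_j$. The condition $J_G\mathcal T\subset\operatorname{range}L$ is affine in $G$, so it holds on all of $F_j$.

The normal Jacobian on $F_j$ is thus a constant divided by
$$
\big|\det(J_G:\mathcal T\to\operatorname{range}L)\big|.
$$
By the coarea formula [15, §3.2], the conditional density is the previous density divided by this Jacobian, up to normalization. The determinant is the new factor. A change of rank $k$ in $G$ changes $J_G$ by rank at most $2k$, so the determinant has degree at most $2k$ along every such line. ∎

**Lemma 2 (Polynomially weighted Gaussians).** *Let $\mu$ have density proportional to $|p|$ with respect to a standard Gaussian $\gamma$, where $\deg p\le n$ and $n\ge1$.*

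*(a) Every event $B$ satisfies $\mu(B)\le3^n\gamma(B)^{1/2}$.*

*(b) In dimension one, the Lebesgue density of $\mu$ is at most $20n^2$.*

*(c) In dimension one, every ratio $f$ of polynomials of degree at most $n$ satisfies $\mu(|f'|>M|f|)\le160n^4/M$.*

*Proof.* Gaussian hypercontractivity states that $\|p\|_4\le3^{n/2}\|p\|_2$ [16]. Hölder's inequality then gives $\|p\|_2\le3^n\|p\|_1$, and (a) follows by Cauchy–Schwarz.

For (b), let $\varphi$ be the Gaussian density, fix $x$, and put $P(s)=p(x+s)p(x-s)$. The arithmetic–geometric mean inequality gives
$$
\int|p|\varphi\ \ge\ \varphi(x)\int_{-1}^1e^{-s^2/2}|P(s)|^{1/2}\,ds.
$$
Markov's inequality $\|P'\|_\infty\le4n^2\|P\|_\infty$ on $[-1,1]$ shows that $|P|\ge p(x)^2/2$ on an interval of length $1/(8n^2)$. The right side is therefore at least $|p(x)|\varphi(x)/(20n^2)$.

For (c), we may assume $f\not\equiv0$. The inequality $|f'/f|>M$ can hold only within distance $2n/M$ of one of at most $2n$ zeros and poles. Apply (b). ∎

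In the lower bounds, $\delta\in(0,1/2)$ is fixed, $q\le d$, and all constants depend only on $\delta$. Call an event *negligible* if its probability is at most $\eta/d$, where $\eta>0$ can be made arbitrarily small by enlarging the constants. We discard $O(d)$ negligible events, of total probability at most $\delta$.

Lemma 2(c) has two consequences. First, each entry of an inverse matrix is a logarithmic derivative of its determinant. So if all entries of a fixed square block of $G$ can vary freely in $F_j$, its inverse has norm $d^{O(1)}$ outside a negligible event. A free rectangular block likewise has full rank and singular values at least $d^{-O(1)}$, as a maximal square sub-block shows.

Second, apply (c) to each coordinate of $u$, along each member of an orthonormal basis of $\mathcal F_{j-1}$. Outside a negligible event,
$$
\|G\|,\ \|G^{-1}\|\le d^{O(1)},\qquad |\dot u|\le d^{O(1)}\,|u|\,\|E\|_F\quad\text{for all }E\in\mathcal F_{j-1}. \tag{5}
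$$
These bounds are uniform in $V$, $\Gamma$, and $D$. This uniformity controls procedures that choose nearly identical subspaces.

### 3.3 Moving the Concept Without Changing the Responses

The vector $c$ is $\sqrt t$ times the first row of $G$. We construct perturbations that move this row and preserve all responses.

Grant the procedure a free intact probe, with $V_0=\mathbb R^d$ and $\Gamma_0=0$. Then $h_0=e_1/\sqrt t$ and $a_0=0$. Both $W_{j-1}$ and $K_{j-1}$ have dimension at most $j$. Let
$$
\mathcal E_j=\{E\in\mathcal F_j:\operatorname{col}(E)\subset K_j\}.
$$
A *lift* is a subspace $Z_j\subset\mathbb R^d$ and a linear map $E_j:Z_j\to\mathcal E_j$ with $E_j(z)^\top e_1=z$, both determined by the responses. Start with $Z_0=w_0^\perp$ and $E_0(z)=e_1z^\top$.

At probe $j$, consider
$$
\mathcal E'=\{E\in\mathcal E_{j-1}:\ Ew=0,\ r(E)\perp W_{j-1}\}.
$$
Since $Ew\in K_{j-1}$, this space has codimension at most $2j$ in $\mathcal E_{j-1}$. For $E\in\mathcal E'$ and $u\ne0$, set
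$$
E^+=E-\frac{u\,r(E)^\top}{|u|^2},\qquad\text{so that}\qquad \|E^+\|_F^2=\|E\|_F^2+\frac{|r(E)|^2}{|u|^2}. \tag{6}
$$
The correction annihilates $W_j$, because $r(E)\perp W_j$. Its transpose annihilates $K_{j-1}$, and it cancels $P_VE^\top a$. Hence $E^+\in\mathcal E_j$, with the same first row as $E$. If $u=0$, we use only those $E$ with $r(E)=0$ and set $E^+=E$.

We extend the lift by restricting to vectors $z$ with $E_{j-1}(z)\in\mathcal E'$ and putting $E_j(z)=E_{j-1}(z)^+$.

**Lemma 3 (A short lift forces leakage).** *There is a constant $C$ such that the following holds for every fixed $M\ge1$ and $t\ge M^2d^C$. Outside a negligible event, if some unit vector $v\in V_{\rm out}\cap Z_q$ has $\|E_q(v)\|_F\le M$, then $\rho(V_{\rm out})\ge1-\delta$.*

*Proof.* Choose $v$ from the responses. Along a unit-speed line in direction $E_q(v)$, the number $x=e_1^\top Gv$ has slope at least $1/M$. Lemmas 1 and 2(b) give $|x|\ge d^{-O(1)}/M$ outside a negligible event. Then
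$$
\rho(V_{\rm out})\ge\frac{tx^2}{tx^2+\|G\|^2}\ge1-\delta.\qquad∎
$$

## 4 Results

### 4.1 Exact Guarding Costs One Probe per Retained Dimension

**Theorem 1 (Exact probe complexity).** *Let $1\le m<d$. For every $A$, $m+1$ unpenalized probes suffice to find an exact guard retaining $m$ dimensions. Any procedure with at most $m$ probes fails to find one with probability one, for Lebesgue-almost every $A$.*

*Proof.* The intact probe gives $w_0$ with $c\cdot w_0=1$. A probe on the line spanned by $v$ returns $w=sv$ and $c\cdot w$. This determines $c\cdot v$, which is zero if $s=0$. Probe $m$ vectors $v_i$ that are independent modulo $w_0$, and retain the span of the vectors $v_i-(c\cdot v_i)w_0$.

For the lower bound, take $D=I$ and grant no free probe, so $W_0=0$. We maintain a vector $\xi$, determined by the responses, such that
$$
\xi\cdot e_1=1,\qquad \xi z^\top\in\mathcal F_j\quad\text{for all }z\perp W_j. \tag{7}
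$$
Initially $\xi=e_1$. If $u\ne0$ at probe $j$, subtract a multiple of $u$ from $\xi$ to make $\xi\cdot a=0$. Since $u\perp K_{j-1}$, this preserves the earlier constraints.

Suppose instead that $u=0$, so that $h\in K_{j-1}=\operatorname{span}(e_1,h_1,\dots,h_{j-1})$. A rational map that takes values in a fixed subspace with positive probability does so identically. Apply this to $h$ and the two subspaces $\operatorname{span}(h_1,\dots,h_{j-1})$ and $K_{j-1}$. One of them equals $\operatorname{span}(h_1,\dots,h_j)=GW_j$. Hence, almost surely, every derivative $\dot h$ lies in $GW_j$.

Take $E=\xi z^\top$ with $z\perp W_j$. By (4), $\dot w\in W_j$, and so
$$
\dot w^\top(\Sigma+\Gamma)\dot w=\dot w\cdot r(E)=(\xi\cdot a)(z\cdot\dot w)=0.
$$
Thus $\dot w=0$ and $r(E)=0$. So (7) persists with the same $\xi$.

If $V_{\rm out}\not\subset W_q$, choose $v\in V_{\rm out}$ and $z\perp W_q$ with $z\cdot v\ne0$. By (7), $c\cdot v$ is a nonconstant affine function on $F_q$. By Lemma 1, it is almost surely nonzero.

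An exact guard must therefore lie in $W_q\cap c^\perp$. Every nonzero $w_i$ has $c\cdot w_i>0$ by (1), so this space has dimension at most $\max(q-1,0)<m$. Fubini's theorem finishes the proof. ∎

### 4.2 Approximate Guarding Costs a Square Root

Theorem 1 leaves open whether the residual signal is large enough to matter. The next result shows how many dimensions can be saved by tolerating it.

**Theorem 2 (Approximate probe complexity).**

*(a) For every procedure with $q$ probes, there is an $A$ with $\operatorname{cond}(A)\le d^{C(q+1)}$ on which, with probability at least $1-\delta$,*
$$
\dim V_{\rm out}\le q^2+q+1\qquad\text{or}\qquad\rho(V_{\rm out})\ge1-\delta .
$$
*The constant $C$ depends only on $\delta$.*

*(b) For every $\kappa\ge1$, $\varepsilon>0$, and $1\le m<d$, a deterministic procedure with $\sqrt m+O(m^{1/4})$ unpenalized probes retains $m$ dimensions with leakage at most $\varepsilon$ whenever $\operatorname{cond}(A)\le\kappa$. The implied constant is absolute.*

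*Proof of (a).* We may assume $q\le d$. Replacing $A$ by $sA$ is equivalent to dividing all penalties by $s^2$, so we may also assume $\Lambda\le1$. Take $D=\operatorname{diag}(t,1,\dots,1)$. With the free probe, $K_{j-1}=GW_{j-1}$.

Let $E\in\mathcal E'$ and $r=r(E)$. By (1) and (4),
$$
c\cdot\dot w=w^\top(\Sigma+\Gamma)\dot w=w\cdot r=0.
$$
Thus $G\dot w$ has first coordinate zero. It follows that $\dot a=-G\dot w$ and $r=P_VQ\dot w$, where $Q=G^\top G+\Gamma$. Since $r\perp W_{j-1}$,
$$
|r|^2\le\|Q\|\,\dot w^\top Q\dot w=\|Q\|\,r\cdot\dot w\le\|Q\|\,|r|\operatorname{dist}(\dot w,W_{j-1})\le\|Q\|\,\|G^{-1}\|\,|r|\,|\dot u|.
$$
By (5), $|r|\le d^{O(1)}|u|\,\|E\|_F$. In particular, $r=0$ if $u=0$.

By (6), each probe therefore multiplies the norm of the lift by at most $d^{O(1)}$, independently of $t$. The final lift has norm $d^{O(q)}$, and
$$
\operatorname{codim}Z_q\le1+\sum_{j=1}^q2j=q^2+q+1.
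$$
Any output of larger dimension contains a unit vector of $Z_q$. Lemma 3 applies with $t=d^{O(q+1)}$.

With probability at least $1-\delta$ over $G$ and the seed, both the stated alternative and $\operatorname{cond}(A)\le d^{O(q+1)}$ hold. Averaging gives a fixed $A$. ∎

*Proof of (b).* Fit the intact probe, then rotate and rescale coordinates so that $w_0=e_d$. Now $c_d=1$, the spectrum of $\Sigma$ lies in $[\kappa^{-2},\kappa^2]$, and $|c|\le\kappa$. The possible pairs $(\Sigma,c)$ lie in a compact set.

Let $f(n)$ be the number of probes needed to estimate $c_1,\dots,c_n$ to any prescribed accuracy, uniformly over this set. Coordinate probes give $f(n)\le n$. We claim that
$$
f(n)\le\ell+f(\ell),\qquad \ell=\lceil\sqrt n\rceil .
$$

Fix a surjection $\pi:[\ell]^2\to[n]$, put $\beta=1/(2\ell\kappa)$, and let $\sigma>0$ be small. First obtain estimates $\hat c_1,\dots,\hat c_\ell$ with error at most $\sigma^2$. For $j=1,\dots,\ell$, probe the column space of the $d\times\ell$ matrix $U_j$ whose $i$th column is
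$$
e_i-\hat c_ie_d+\sigma\big(\mathbf 1_{i=j}\,e_d+\beta e_{\pi(i,j)}\big).
$$
As $\sigma\to0$, every $U_j$ tends to the matrix $U$ with columns $e_i-c_ie_d$. Also, $U_j^\top c/\sigma$ tends to column $j$ of
$$
B=I+\beta\,(c_{\pi(i,j)})_{i,j},\qquad \|B-I\|\le\tfrac12 .
$$

Write $w_j=U_jx_j$ and $M=U^\top\Sigma U$. Two observed matrices then converge uniformly:
$$
\sigma^{-1}[x_1\cdots x_\ell]\to M^{-1}B,\qquad \sigma^{-2}(w_i^\top\Sigma w_j)_{i,j}\to B^\top M^{-1}B .
$$
The inverse transpose of the first, multiplied by the second, converges uniformly to $B$. This recovers $c_1,\dots,c_n$ and proves the claim.

The recursion gives $f(m)\le\sqrt m+O(m^{1/4})$. Retain $\operatorname{span}(e_i-\hat c_ie_d:i\le m)$, whose leakage tends uniformly to zero with the estimation error. ∎

For example, take $d=1024$. In the worst case, an approximate rank-one guard needs at least 32 probes, and ten probes cannot safely retain more than 111 dimensions.

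### 4.3 Moderate Conditioning Permits Few Probes

The instances in Theorem 2(a) are badly conditioned, and this is unavoidable. In a random basis, recovering $c$ splits into a few well-conditioned problems.

**Theorem 3 (Dimension-free upper bound).** *Let $\kappa\ge2$ and $0<\varepsilon<1/2$. A randomized procedure with $O(\log\kappa\cdot\log(\kappa/\varepsilon))$ unpenalized probes outputs a rank-one edit. Whenever $\operatorname{cond}(A)\le\kappa$, its leakage is at most $\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof.* Normalize as in Theorem 2(b). Put $L=\lceil C\log(\kappa/\varepsilon)\rceil$ for a large absolute constant $C$. Since $\rho(\hat c^\perp)\le\kappa^2|\hat c-c|^2$, it suffices to estimate $c$.

We estimate its projection onto the span of $n=\lceil d/2\rceil$ independent Gaussian vectors. A second run covers the orthogonal complement, using a uniformly random $n$-dimensional space that contains it. That space is itself uniformly distributed, so it can be given a spanning set with the same Gaussian law.

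Let $\Omega_s$ hold the first $s$ vectors, and let $U_s$ be their span. Define
$$
B_s=\Omega_s(\Omega_s^\top\Sigma\Omega_s)^{-1}\Omega_s^\top,\qquad \Sigma_s=\Sigma-\Sigma B_s\Sigma,\qquad \mathrm{err}_s(x)=(x-c)^\top B_s(x-c).
$$
Then $|P_{U_s}(x-c)|^2\le\kappa^2\,\mathrm{err}_s(x)$.

*Evaluating the error.* A probe on $U_s$ returns $w=B_sc$ and $c^\top B_sc$. If $w=0$, then $x=0$ is an exact estimate. Otherwise, suppose $x\cdot w\ne0$. Probe $U_s\cap x^\perp$ and subtract the response from $w$. By (1), the difference $y$ is a nonzero multiple of $B_sx$, so
$$
B_sx=\frac{x\cdot y}{y^\top\Sigma y}\,y .
$$
The right side is observed. If $x\cdot w=0$, apply this to $x+w$ and $w$ and subtract. Hence $\mathrm{err}_s$ and its gradient cost $O(1)$ probes at any point.

*Extending by a block.* Given $x\in U_s$ with $\mathrm{err}_s(x)\le1$, minimize $\mathrm{err}_{s+\ell}$ over $x+(U_{s+\ell}\ominus U_s)$. As coordinates, use the inner products with the $\ell$ new vectors, which form a matrix $\Omega'$. By block inversion, the minimum is $\mathrm{err}_s(x)$ and the Hessian is $2(\Omega'^\top\Sigma_s\Omega')^{-1}$. The value at the starting point $x$ is at most $2\kappa^4$.

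Call the block $(s,s+\ell]$ *easy* if $\ell\le2L$ or $\operatorname{cond}(\Omega'^\top\Sigma_s\Omega')\le3$. Subintervals of easy blocks are easy, because principal submatrices and Schur complements preserve spectral bounds.

An *attempt* runs $O(L)$ conjugate-gradient steps. It succeeds if the new error is at most $\mathrm{err}_s(x)+e^{-L}$, which can be checked. Conjugate gradients terminate in $\ell$ steps and converge geometrically at bounded condition number. So every attempt on an easy block succeeds.

The procedure starts from $s=0$ and $x=0$, with $\ell$ a power of two in $[d+L,2(d+L))$. After a success it advances and doubles $\ell$. After a failure it halves $\ell$. All blocks are truncated at $n$. It remains to bound the number of attempts by $O(\log\kappa)$.

*Few easy blocks suffice.* Put $\nu(s)=\operatorname{tr}\Sigma_s/\|\Sigma_s\|$. Given the first $s$ vectors, each of the following fails with probability $O(e^{-\ell/3})$, for absolute constants $c_0\le1$ and $C_0$:

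1. If $\ell\le c_0\nu(s)$, the block $(s,s+\ell]$ is easy.
2. $\|\Sigma_{s+\ell}\|\le C_0\operatorname{tr}\Sigma_s/\ell$.

For the first, Bernstein's inequality puts $g^\top\Sigma_sg$ within a factor $1\pm\frac14$ of its mean, for standard Gaussian $g$, except with probability $2e^{-\Omega(\nu(s))}$. Take a union bound over a $\frac14$-net of size $9^\ell$.

The second is the range-finder bound [12, Corollary 10.9] with target rank $\lfloor\ell/2\rfloor$. For a fixed $M$, it gives $\|(I-P_{\operatorname{col}(M\Omega')})M\|^2=O(\|M\|_F^2/\ell)$ with the stated probability. Apply it to $M=\Sigma_s^{1/2}$.

For the analysis, define stopping times
$$
s_0=0,\qquad s_{i+1}=s_i+b_i,\qquad b_i=\max\{L,\lfloor c_0\nu(s_i)/2\rfloor\}.
$$
Except with probability $O(e^{-L/3})$ for each $i$, the block $(s_i,s_i+2b_i]$ is easy, and $\|\Sigma_s\|$ halves within $O(b_i)$ further vectors unless $n$ is reached. Until the trace halves, later step lengths are at least $b_i/4$. Thus the trace or the norm halves every $O(1)$ steps.

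For $s<n$, both quantities are nonincreasing, with
$$
\kappa^{-2}\le\|\Sigma_s\|\le\kappa^2,\qquad \tfrac12d\kappa^{-2}\le\operatorname{tr}\Sigma_s\le d\kappa^2 .
$$
So there are $O(\log\kappa)$ steps, and $\sum_i|\log(b_{i+1}/b_i)|=O(\log\kappa)$. A union bound over these steps costs at most $\varepsilon/2$.

*Counting attempts.* An attempt from $s\in[s_i,s_{i+1})$ succeeds whenever $\ell\le b_i$. For each $i$, at most four successes have $\ell>b_i/4$. Every other success lowers $\psi=\max\{1,\log_2(b_i/\ell)\}$ by one before $i$ is updated. Initially $\psi=1$, failures do not raise it, and changes of $i$ raise it by $O(\log\kappa)$ in total. There are therefore $O(\log\kappa)$ successes.

Since $\ell$ never falls below $\min_ib_i/2=\Omega((d+L)\kappa^{-4})$, there are also $O(\log\kappa)$ failures. Halt with an arbitrary hyperplane if this budget is exceeded. On the good event, the two runs give $\rho(\hat c^\perp)=O(\kappa^4e^{-L}\log\kappa)\le\varepsilon$. ∎

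### 4.4 The Squared Logarithm Is Necessary

In Theorem 2(a), each probe cost a factor $d^{O(1)}$ in the condition number. We now spread the nuisance variables over about $\sqrt q$ scales. The proof shows that one probe then gains only a $1/\sqrt q$ fraction as much, on average over directions.

**Theorem 4 (Conditioning lower bound).** *Let $1\le q\le(d/64)^{2/5}$. For every procedure with $q$ unpenalized probes, there is an $A$ with $\operatorname{cond}(A)\le d^{C\sqrt q}$ on which, with probability at least $1-\delta$,*
$$
\dim V_{\rm out}<d/2\qquad\text{or}\qquad\rho(V_{\rm out})\ge1-\delta .
$$
*The constant $C$ depends only on $\delta$.*

*Proof.* Set $\Delta=\lceil d/(16\sqrt q)\rceil\ge4q^2$. Let $D_i=R^{-i/\Delta}$ for $i\ge2$, where $R$ is a sufficiently large fixed power of $d$. At probe $j$, write $K=K_{j-1}$ and $V^\circ=V\cap W_{j-1}^\perp$.

*Step 1: a bound on the new direction.* We show that, outside a negligible event,
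$$
|P_{V^\circ}G^\top u|^2\le C_1\Delta\,|u|^2. \tag{8}
$$

Let $n=\dim V^\circ$ and $G^\circ=P_{K^\perp}G|_{V^\circ}$. All entries of this block vary freely in $F_{j-1}$. Condition on the earlier responses and on the rest of $G$. The space $B=P_{V^\circ}G^\top K$ is then fixed and has dimension at most $q$. The equation $P_VG^\top a=0$ gives
$$
G^{\circ\top}u\in B. \tag{9}
$$

Project the identity $D^{-1}a=D^{-1/2}e_1-Gw$ onto $K^\perp$. With $w^\circ=P_{V^\circ}w$, this gives
$$
u=-\widetilde D\,(G^\circ w^\circ+y),
$$
where $\widetilde D$ is the inverse of the compression of $D^{-1}$ to $K^\perp$. The vector $y$ lies in the fixed space
$$
\mathcal Y=P_{K^\perp}\big(D^{-1}K+G(V\ominus V^\circ)\big),\qquad \dim\mathcal Y\le2q\le\Delta.
$$
Since $e_1\in K$, interlacing shows that the decreasing eigenvalues of $\widetilde D$ satisfy $R^{-(i+q)/\Delta}\le\mu_i\le R^{-i/\Delta}$.

Let $U_i$ be the span of the first $i$ eigenvectors, or all of $K^\perp$ if there are fewer. Put $U=U_{n+3\Delta}+\widetilde D\mathcal Y$. We claim that
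$$
\operatorname{dist}(u,U)\le d^{O(1)}|u|/R. \tag{10}
$$
This is trivial if $U=K^\perp$. Otherwise, the distance is at most $\mu_{n+3\Delta}\|G\|\,|w^\circ|$. Choose a fixed $n$-dimensional space $U'\subset U_{n+\Delta}\cap\mathcal Y^\perp$. The bound on free square blocks gives
$$
|u|\ge\mu_{n+\Delta}|P_{U'}G^\circ w^\circ|\ge\mu_{n+\Delta}\,d^{-O(1)}|w^\circ|.
$$
Since $\mu_{n+3\Delta}/\mu_{n+\Delta}\le1/R$, (10) follows.

Now let $G'=P_UG^\circ|_{V^\circ\ominus B}$. By (9) and (10), $|G'^\top P_Uu|\le d^{O(1)}|u|/R$. The free block $G'$ has full rank and singular values at least $d^{-O(1)}$. Hence $u$ is within $d^{O(1)}|u|/R$ of $\mathcal N=\ker G'^\top\subset U$, and $\dim\mathcal N\le5\Delta$. These exponents do not depend on $R$. For our choice of $R$, (9) therefore gives
$$
|G^{\circ\top}u|\le\big(\|P_{\mathcal N}G^\circ P_B\|+1\big)|u|.
$$

Condition further on $G^\circ|_{V^\circ\ominus B}$, which fixes $\mathcal N$. The remaining directions have rank at most $q$, so the polynomial in Lemma 1 has degree at most $\Delta$ on them. Under the unweighted Gaussian, the displayed operator norm exceeds $\sqrt{5\Delta}+\sqrt q+s$ with probability at most $e^{-s^2/2}$ [17]. Lemma 2(a), with $s$ a large multiple of $\sqrt\Delta$, proves (8).

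*Step 2: the volume cost of one probe.* Differentiating $P_VG^\top a=0$ gives
$$
r(E)=-P_VG^\top\dot u-P_VG^\top P_K\dot a .
$$
As a linear function of $E$, the second term has rank at most $j$. By (5), the first has operator norm at most $d^{O(1)}|u|$.

Let $\mathcal E''\subset\mathcal E'$ be the orthogonal complement of the top $j$ right singular vectors of $r|_{\mathcal E'}$. This space is determined by the responses, and on it $|r(E)|\le d^{O(1)}|u|\,\|E\|_F$. If $u=0$, then $E^+=E$ on $\mathcal E''$, and there is no volume cost.

Otherwise, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the form $|r(E)|^2/|u|^2$ on $\mathcal E'$. Put $\theta=\sum_i\lambda_i/(1+\lambda_i)$. We claim that $\theta=O(\Delta)$ outside a negligible event.

Condition on the responses through probe $j$, which determine $\theta$. Condition also on the component of $G$ orthogonal to $\{E^+:E\in\mathcal E'\}$. These directions have rank at most $q+1$, so the polynomial weight has degree at most $2\Delta$.

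Moving $G$ by $E^+$ changes $b=P_{V^\circ}G^\top u/|u|$ by $-r(E)/|u|$. By (6), under the unweighted Gaussian, $b$ is Gaussian with covariance eigenvalues $\lambda_i/(1+\lambda_i)\le1$. Whatever its mean,
$$
\mathbb E\,e^{-|b|^2/2}\le\prod_i\Big(1+\frac{\lambda_i}{1+\lambda_i}\Big)^{-1/2}\le e^{-\theta/3}.
$$
By Markov's inequality and Lemma 2(a), the posterior probability of (8) is at most $3^{2\Delta}e^{C_1\Delta/4-\theta/6}$. This is below $1/2$ when $\theta\ge C_2\Delta$, for a large constant $C_2$. Thus $\Pr(\theta\ge C_2\Delta)$ is at most twice the probability that (8) fails, which proves the claim.

Since $\lambda_{j+1}\le d^{O(1)}$, we obtain
$$
\sum_{i>j}\log(1+\lambda_i)\le\big(1+\log(1+\lambda_{j+1})\big)\theta=O(\Delta\log d). \tag{11}
$$

*Step 3: a short lift in the output.* Extend the lift using $\mathcal E''$ in place of $\mathcal E'$. Then
$$
\operatorname{codim}Z_q\le1+\sum_{j=1}^q3j\le4q^2\le d/4.
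$$
Let $\Phi_j$ be the log-determinant of the form $\|E_j(z)\|_F^2$ on $Z_j$, so $\Phi_0=0$. This form dominates $|z|^2$. By interlacing, restricting it to a subspace cannot increase its log-determinant.

The map $E\mapsto E^+$ on $\mathcal E''$ has squared singular values $1+\lambda_i\ge1$, for $i>j$. It therefore raises the log-determinant by at most the sum in (11). Hence $\Phi_q=O(q\Delta\log d)$.

If $\dim V_{\rm out}\ge d/2$, then $V_{\rm out}\cap Z_q$ has dimension at least $d/4$. It contains a unit vector $v$ with
$$
\|E_q(v)\|_F^2\le e^{4\Phi_q/d}=d^{O(\sqrt q)}.
$$
Lemma 3 applies with $t=d^{O(\sqrt q)}$. Finally,
$$
\operatorname{cond}(A)\le\big(tR^{d/\Delta}\big)^{1/2}\operatorname{cond}(G)=d^{O(\sqrt q)},
$$
and averaging gives a fixed $A$. ∎

**Corollary 1 (Optimal exponent).** *Fix $0<\varepsilon<1/2$. Let $Q(\kappa)$ be the least number of unpenalized probes that achieves the guarantee of Theorem 3 in every dimension. As $\kappa\to\infty$,*
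$$
\Omega\!\left(\frac{\log^2\kappa}{(\log\log\kappa)^2}\right)\le Q(\kappa)\le O(\log^2\kappa).
$$

*Proof.* The upper bound is Theorem 3. For the lower bound, apply Theorem 4 with $\delta=1/4$ and $d=\lceil64q^{5/2}\rceil$. The resulting instance has $\log\operatorname{cond}(A)=O(\sqrt q\log 2q)$. ∎

## 5 Limitations

The lower bounds apply only to procedures that learn about the data through probes. They do not cover direct use of class means, the covariance matrix, or coordinate variances. The penalty cap in Theorem 2(a) matters for the same reason. As the ridge weight $\lambda$ grows, $\lambda w\to c$, so a weight that dominates $\|\Sigma\|$ reproduces Mean Projection.

The upper bounds use exact population responses. The procedure in Theorem 2(b), in particular, divides by vanishing quantities. It proves that the lower bound is sharp and is not intended for sampled data.

Theorems 2(a) and 4 are worst-case statements for scalar concepts, and make no prediction about a particular encoder. By Theorem 3, a cost of order $\sqrt d$ requires $\kappa\ge\exp(\Omega(d^{1/4}))$. We have not removed the factor $(\log\log\kappa)^2$ in Corollary 1, or determined the complexity for every pair $(d,\kappa)$.

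## 6 Conclusion

The gap between erasure count and guarding rank survives every probe-driven redesign of the erasure loop. A concept of guarding rank one costs $d$ probes to remove exactly with a rank-one edit, and $(1+o(1))\sqrt d$ probes to remove approximately in the worst case. Under a condition-number bound, the optimal dimension-free cost with unpenalized probes is $(\log\kappa)^{2+o(1)}$. All these instances contain the same one-dimensional concept, so even the count of an optimal procedure is governed by ambient dimension and conditioning.
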